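\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fP}{\mathfrak{P}}
\DeclareMathOperator{\clip}{clip}

\title{The exact price of reproducing group-aware decisions\\ from a sparse homophilous network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods for group fairness need to know who belongs to which group. Liu, Do, Usunier and Nickel proposed using homophily in a social network instead. How much of the value of group labels can a sparse network replace? We answer this question for binary decisions in locally tree-like random networks with constant or Poisson degree of mean $d$. We assume that each friend comes from one's own group with probability at least $(1+\lambda)/2$, that mixing between groups is homogeneous, and that other sources of homophily are weaker. The number of groups, their sizes and their mixing rates are otherwise arbitrary and unknown. We show that every rule that depends continuously on statistics of the hidden groups can be reproduced by a local rule that sees no group label: to any accuracy, each individual is accepted with the probability she would have if the original rule were used with probability $\rho$ and a fair coin otherwise. Here $\rho$ is the reconstruction advantage of binary broadcasting on a tree. This constant is optimal, is positive exactly when $d\lambda^2>1$, and tends to one exponentially fast in $d\lambda^2$. Since a coin treats all groups alike, parity constraints carry over to any accuracy at a fixed degree.
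\end{abstract}

\section{Introduction}

When sensitive attributes are recorded, many fairness problems have simple solutions. One can rank people within their own group \cite{feldman}, or choose group-specific thresholds that equalize error rates \cite{hardt}. In practice the attributes are often missing \cite{holstein}. Methods that protect the worst-off subpopulation avoid them but do not aim at parity \cite{hashimoto,lahoti}. Methods based on proxies need a noisy copy of the attribute or an auxiliary dataset that contains it \cite{lamy,awasthi,mozannar,kallus}.

Liu et al.\ \cite{liu} suggested a different source of information. People tend to befriend others like themselves, so a social network says something about groups that nobody has recorded. They measure inequality after smoothing outcomes with a kernel derived from the network. In their experiments, controlling this measure reduces inequality between the true groups on three networks, and does no better than an individual-level baseline on a fourth. Their work leaves open whether a network can deliver the guarantees that labels deliver, and at what cost.

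The obstacle is sparsity. A person has a bounded number of friends however large the network grows, so in general every guess of her group is wrong with constant probability. The errors differ across groups in an unknown way, and a fair rule applied to guessed groups inherits them.

In this paper we show that, under three assumptions on how ties form, the errors can be made to act like a lottery that is the same for everybody. Missing labels then cost utility but an arbitrarily small amount of fairness. Our contributions are the following.

\begin{description}
\item[A General Reduction] Every binary rule that depends continuously on group statistics can be reproduced without labels, up to a lottery of weight $1-\rho$ (Theorem~\ref{thm:main}a). One local rule serves all populations that satisfy the assumptions, whatever the number of groups.
\item[The Exact Price] No smaller lottery suffices (Theorem~\ref{thm:main}b). With Poisson degrees this remains true for algorithms that read the whole network and know the model (Proposition~\ref{prop:finite}). The worst case is already attained by two equal groups with no confounders.
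\item[Confounders and Heterophily] Weaker non-sensitive sources of homophily leave the price unchanged, while equally strong ones make the task impossible (Proposition~\ref{prop:need}). For undirected ties and groups of non-negligible size, a sharp threshold also holds without own-group majorities (Proposition~\ref{prop:general}).
\item[Applications] Parity constraints pass through the reduction. In particular, we obtain selection with demographic parity for all hidden groups, to any accuracy, that keeps an explicit share of the optimal gain (Corollaries~\ref{cor:transfer} and~\ref{cor:select}).
\end{description}

These are results about a random network model, and the neighborhoods that our rules read may be very large. We return to both points in Section~\ref{sec:discussion}.

\section{Method}

We first describe the network model and the two kinds of decision rules. We then state the main theorem, outline the construction, and examine the assumptions. Proofs are in Appendix~\ref{app}.

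\subsection{Hidden groups and homophily}\label{sec:model}

\paragraph{Populations}
Fix a standard Borel space $\cX$ of \emph{records} that contains two points $0$ and $1$. A record is everything we observe about a person. A \emph{population} $\cP$ consists of
\begin{itemize}
\item a standard probability space $(\cU,\pi)$ of individuals and a measurable record map $x:\cU\to\cX$;
\item a measurable map $g$ that divides $\cU$ into finitely many hidden groups of positive mass;
\item a Markov kernel $K$, where $K(u,\cdot)$ is the law of a friend of $u$.
\end{itemize}
Write $Kf(u)=\int f(u')K(u,du')$ and $\Pi f(u)=\E[f(U)\mid g(U)=g(u)]$, where $U\sim\pi$. The operator $\Pi$ is the ground-truth kernel of \cite{liu}. Given $0\le\beta<\lambda<1$ and $C\ge1$, let $\fP$ be the class of populations with the following properties.
\begin{description}
\item[(H1) Homophily.] For every $u$, a friend of $u$ lies in the group of $u$ with probability at least $(1+\lambda)/2$.
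\item[(H2) Homogeneous mixing.] $K\Pi=\Pi K$.
\item[(H3) Weaker confounders.] $\|K^k(I-\Pi)f\|_\infty\le C\beta^k\|f\|_\infty$ for all $k\ge1$ and bounded measurable $f$.
\end{description}
Under (H2), the probability that a friend of $u$ lies in group $b$ is a number $W(g(u),b)$ that depends on $u$ only through her group. For undirected ties, that is, for $K$ reversible with respect to $\pi$, this property is equivalent to (H2). Which member of $b$ is chosen may depend on other traits of $u$, including her record. Assumption (H3) says that these traits are forgotten along a chain of friends at a rate faster than $\lambda^k$. In a stochastic block model $K=K\Pi$, and (H3) holds trivially.

\paragraph{Neighborhoods}
Let $\nu$ be either the point mass at a positive integer $d$ or the Poisson law with mean $d>0$. The neighborhood of $u$ is a random tree $T$ with root $u$. Each vertex $v$ independently has $D\sim\nu$ friends, drawn independently from $K(v,\cdot)$. To allow randomization and population surveys, each vertex also carries random bits and a list of \emph{strangers}. These are independent draws from $\pi$, each with a neighborhood of her own. We write $\E_u$ for expectation over $T$. Proposition~\ref{prop:finite} relates this model to finite graphs.

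\paragraph{Binary broadcasting}
Give the root of a Galton--Watson tree with offspring law $\nu$ a random sign with mean $a\in[-1,1]$. Each child copies the sign of its parent with probability $(1+\lambda)/2$ and flips it otherwise. Each sign at depth $k$ is then reported correctly with probability $(1+\eta)/2$, independently. Let $Q_k^\eta(a)$ be the law of the tree down to depth $k$ together with the reports. Let $\rho_k(\eta)$ be the total variation distance between $Q_k^\eta(1)$ and $Q_k^\eta(-1)$. The sequence $\rho_k(1)$ is non-increasing, and we define
\[
\rho=\rho(\nu,\lambda)=\lim_{k\to\infty}\rho_k(1).
\]
We use two known results.
\begin{description}
\item[(F1)] $\rho>0$ if and only if $d\lambda^2>1$ \cite{ks,brz,ekps,pp}.
\item[(F2)] $\rho_k(\eta)\to\rho$ for every $\eta\in(0,1]$. Indeed, Yu and Polyanskiy \cite[Theorem 1]{yp} prove that the log-likelihood ratio $L_k$ has a weak limit that does not depend on $\eta$, and $\rho_k(\eta)=\E\tanh(|L_k|/2)$.
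\end{description}
A standard calculation, included in Appendix~\ref{app:bound}, gives
\begin{equation}\label{eq:rho}
1-\rho\le\exp\Big(-\frac{(\theta-1)^2}{2\theta}\Big)\qquad\text{when }\theta=d\lambda^2>1 .
\end{equation}

\subsection{Group-aware and group-free rules}

Without labels the groups have no names, so the rules we hope to reproduce must refer to a group through its statistics. The \emph{group-aware statistics} are the smallest class of functions $f(\cP,z,u)$, with $z\in\cX$, that contains the group averages
\[
\E\big[\phi(z,x(U))\mid g(U)=g(u)\big],\qquad \phi:\cX^2\to\mathbb R\text{ bounded and measurable},
\]
and is closed under three operations: applying a continuous function to finitely many members, taking uniform limits, and forming the population average $\E f(\cP,x(U),U)$. A \emph{group-aware rule} is such a statistic $\psi$ with values in $[0,1]$. It accepts $u$ with probability $\psi(u):=\psi(\cP,x(u),u)$.

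For example, $\phi(z,x')=\mathbf 1\{x'\le z\}$ gives the quantile of a score within its group. If $\cX$ is finite, the Stone--Weierstrass theorem shows that the class contains every continuous function of three arguments: a person's record, the distribution of records in her group, and the size-weighted law of these distributions across groups.

A \emph{local statistic} is a measurable function of a parameter $z\in\cX$ and of the tree shape, records and random bits within a bounded number of steps of the root. It may use a bounded number of strangers per vertex. It is the same function for all populations, and it sees no group label. A \emph{group-free rule} is a local statistic $Y$ with values in $\{0,1\}$, run with $z=x(u)$. It accepts $u$ with probability $y(u)=\E_uY$.

We say that \emph{fidelity $\kappa$ is attainable} on a class of populations if, for every group-aware rule $\psi$ and every $\varepsilon>0$, some group-free rule satisfies
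\begin{equation}\label{eq:fidelity}
\Big|\,y(u)-\kappa\,\psi(u)-\frac{1-\kappa}{2}\,\Big|\le\varepsilon
\qquad\text{for every population in the class and every }u .
\end{equation}

\begin{theorem}[The price of missing labels]\label{thm:main}
Let $\fP$ be the class defined by (H1)--(H3), and let $\rho=\rho(\nu,\lambda)$.
\begin{enumerate}
\item[(a)] Fidelity $\rho$ is attainable on $\fP$. The rule depends only on $\psi,\varepsilon,\nu,\lambda,\beta$ and $C$.
\item[(b)] For every $\delta>0$ there are a population in $\fP$ with two equal groups and a group-aware rule that accepts one group and rejects the other, such that every group-free rule accepts the two groups at rates that differ by at most $\rho+\delta$.
\end{enumerate}
Hence the largest attainable fidelity on $\fP$ is exactly $\rho$. It is positive if and only if $d\lambda^2>1$.
\end{theorem}

The tolerance $\varepsilon$ can be sent to zero while $d$ stays fixed, and $\rho$ does not depend on $\psi$, $\beta$ or $C$. With $25$ friends per person, each from one's own group with probability at least $0.9$, inequality \eqref{eq:rho} puts the weight of the lottery below $0.001$.

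The theorem carries over to finite undirected networks. Suppose that $K$ has a bounded symmetric density $w$ with respect to $\pi$. Draw $U_1,\dots,U_n$ independently from $\pi$, and link each pair $i,j$ independently with probability $d\,w(U_i,U_j)/n$. To run a group-free rule at a node, explore outward from it, treat the new neighbors of each node as its friends in random order, and use uniformly random nodes as strangers. Output $0$ if a node is reached twice. Let $Y_i$ be the output at node $i$, with independent randomness for each run.

\begin{proposition}[Finite networks]\label{prop:finite}
Let $\nu$ be Poisson, fix a population with a bounded symmetric density, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For every group-free rule and measurable $S\subseteq\cU$, we have $\frac1n\sum_i\mathbf 1\{U_i\in S\}Y_i\to\int_S y\,d\pi$ in probability.
\item[(b)] The population in Theorem~\ref{thm:main}b can be chosen to have such a density, and so that the bound $\rho+\delta+o(1)$ holds for the expected acceptance rates of every algorithm that is given the whole graph, all records and the model parameters.
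\end{enumerate}
\end{proposition}

\subsection{Constructing the group-free rule}

The construction has three steps, none of which partitions the network.

The first step combines averages over friends at different distances, with coefficients of both signs. Sampling noise has spectrum in a disc of radius $1/\sqrt d$ about the origin, and confounders in a disc of radius $\beta$. The groups have spectrum in a disc of radius $1-\lambda$ about $1$. When $d\lambda^2>1$, one polynomial separates the last disc from the others for all populations at once. This leads to nearly unbiased estimators of all group-aware statistics, with a variance controlled by the size of the target alone.

The second step makes these estimators bounded, so that they can serve as probabilities. We clip an estimator, observe that the resulting bias is again an estimable function of the group, estimate that bias, and repeat. This already gives some positive fidelity.

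The third step raises the fidelity to $\rho$. Suppose we want a sign $f(u)=\pm1$ that depends on the group of $u$. We ask each friend for a random sign whose mean is $\lambda W^{-1}f$ at that friend. This is a valid request because (H1) gives $|\lambda W^{-1}f|\le1$. Seen from $u$, the answers are independent and have mean $\lambda f(u)$, whatever $W$ is. By recursion, the network generates a sample of the binary broadcast process with root $f(u)$. The second step supplies noisy leaves, and (F2) says that their noise is immaterial.

\subsection{Analysis of confounders and other mixing patterns}

Liu et al.\ \cite{liu} analyze two equal groups and a kernel that, after normalization, is $K=(p\Pi+qK_c)/(p+q)$. Here $K_c$ is a mixture of averages over the classes of non-sensitive attributes. Suppose that each such class contains the two groups in equal shares. Then (H2) holds, (H1) holds with $\lambda=p/(p+q)$, and (H3) holds with $\beta=q/(p+q)$ and $C=2$. Theorem~\ref{thm:main} therefore applies whenever $p>q>0$, however strongly the confounders affect the records. Some dominance of this kind is necessary, and so is some form of (H2).

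\begin{proposition}[The assumptions cannot be dropped]\label{prop:need}
For every $\nu$ and $\lambda$, no positive fidelity is attainable if (H2) is removed from the definition of $\fP$, or if (H3) is required only with $\beta=\lambda$.
\end{proposition}

Assumption (H1) is more flexible. It excludes heterophily, as well as minorities who find most of their friends elsewhere. The next result allows both, although it does not identify the optimal constant.

\begin{proposition}[Minorities and heterophily]\label{prop:general}
Fix $0\le\beta<\gamma<1$, $C\ge1$ and $\pi_0\in(0,1/2]$. Consider the populations that satisfy (H2) and (H3) and in which $K$ is reversible, every group has mass at least $\pi_0$, and every eigenvalue of $W$ has absolute value at least $\gamma$. A positive fidelity is attainable on this class if and only if $d\gamma^2>1$. Moreover, fidelity $\rho(\nu,\gamma\sqrt{\pi_0})$ is attainable.
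\end{proposition}

\section{Applications}

\subsection{Classification}

Because \eqref{eq:fidelity} holds for every individual, it can be averaged over any subpopulation.

\begin{corollary}[Parity is preserved]\label{cor:transfer}
Let $y$ be obtained from $\psi$ by Theorem~\ref{thm:main}a, and fix a population in $\fP$. If $\psi$ has the same acceptance rate on two sets of positive mass, then the rates of $y$ on these sets differ by at most $2\varepsilon$. For every measurable utility $v:\cU\to[-1,1]$,
\[
\E\big[v\,(y-\tfrac12)\big]\ge\rho\,\E\big[v\,(\psi-\tfrac12)\big]-\varepsilon .
\]
\end{corollary}

Taking the sets to be groups shows that demographic parity is preserved. Taking them to be groups intersected with a value of the true outcome does the same for equal opportunity and equalized odds. The true outcome may be recorded for only a random subset of the population, since \eqref{eq:fidelity} also covers the people whose outcome is missing.

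\subsection{Selection under a budget and balanced exposure}

Let the record be a score $x\in[0,1]$, and suppose that a fraction $\alpha\in(0,1/2]$ of the population is to be selected. The \emph{gain} of $y$ over a lottery is $\E[x\,(y-\alpha)]$. Let $\mathrm{OPT}$ be the largest gain of any rule that knows the groups and selects a fraction $\alpha$ of each.

\begin{corollary}[Selection with demographic parity]\label{cor:select}
For every $\varepsilon>0$ there is one group-free rule with the following property. In every population of $\fP$ whose score distribution has no atoms, it selects every group at a rate within $\varepsilon$ of $\alpha$, and its gain is at least
\[
\frac{2\alpha\rho}{2\alpha\rho+1-\rho}\;\mathrm{OPT}-\varepsilon .
\]
\end{corollary}

For $\varepsilon<\alpha$, the normalized variance of the group rates, which is the ground-truth inequality of \cite{liu}, is then at most $\varepsilon^2/(\alpha-\varepsilon)^2$. If a platform decides separately whether to show each item, applying the corollary item by item balances the exposure of every item across all hidden groups.

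\subsection{Compensating the worse-off group}

The hard instance in Theorem~\ref{thm:main}b is itself a fairness problem. Two groups have binary outcomes whose means differ by a small amount $\tau$, and we may pay $\tau$ to any person. With labels, paying the worse-off group closes the gap. Without labels, a local rule closes a fraction $\rho-2\varepsilon$ of it, and no group-free rule closes more than a fraction $\rho+\delta$.

\section{Related work and Discussion}\label{sec:discussion}

\paragraph{Fairness without labels}
Our question, and the description of a population by a similarity kernel with confounders, come from \cite{liu}. Mesner, Levina and Zhu \cite{mesner} balance information spread over estimated communities, and Zhu et al.\ \cite{grad} train graph neural networks for fairness without the attribute. Guarantees for noisy attributes \cite{lamy,awasthi,mozannar} start from an observed proxy for a specified set of groups, and proxies alone generally leave disparities unidentified \cite{kallus}. We are not aware of an earlier reduction from general group-aware rules to rules that use only a sparse network and its records.

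\paragraph{Reconstruction on trees}
The closest mathematical work concerns guessing a hidden label. The threshold $d\lambda^2=1$ governs linear estimators \cite{ks,mp} and reconstruction from very noisy leaves \cite{jm}. For two symmetric communities, $(1+\rho)/2$ is the optimal recovery accuracy, and local algorithms are optimal when there is side information \cite{mns16,mx,yp}. Chin and Sly \cite{cs} study optimal recovery in more general block models. These results concern the average accuracy of a guess in a fixed model. Theorem~\ref{thm:main} prescribes the law of each individual's decision, uniformly over unknown models with any number of groups, and shows that this stronger requirement can be met with the two-community constant. The new part is the achievability. The lower bounds follow the method of Mossel, Neeman and Sly \cite{mns15,mns16}, and the sharp constant relies on \cite{yp}.

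\paragraph{Other tools}
Comparing a broadcast process with a simpler one is an established technique \cite{ekps,mp}. Kong and Valiant \cite{kv} approximate the inverse of an unknown operator by polynomials whose terms can be estimated without bias. Repeated clipping and correction is a classical device in harmonic analysis \cite{dkk}. Turning samples into a coin with a prescribed bias is the Bernoulli factory problem \cite{ko}, which Dughmi et al.\ \cite{dughmi} use to preserve incentive constraints.

\paragraph{Limitations}
First, our rules read a neighborhood whose expected size does not grow with $n$, but we give no useful bound on it. Real networks also have short cycles and uneven degrees, which the model omits. Second, \eqref{eq:fidelity} averages over a person's random neighborhood. It controls realized group rates by Proposition~\ref{prop:finite}, but does not hold conditionally on her friends. Third, we treat only binary decisions and continuous rules. Fourth, the lower bound is a worst case, and a particular rule in a particular population may be cheaper to reproduce, even below the threshold. Finally, the theorem applies equally to discriminatory rules. Withholding labels should therefore not be taken as a privacy guarantee.

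\section{Conclusion}

Under homophily, homogeneous mixing and weaker confounders, a sparse random network can stand in for group labels in every continuous group-aware binary decision rule. In the worst case over rules and populations, the price is a lottery of weight exactly $1-\rho$. The most useful next step would be to find rules with the same guarantee that read small neighborhoods.

\appendix
\section{Proofs}\label{app}

\subsection{Lemmas for Theorem~\ref{thm:main}}

Assume $d\lambda^2>1$ throughout this subsection. Let $\clip_L$ denote the projection of $\mathbb R$ onto $[-L,L]$.

To obtain one rule for all populations, we put them in a single Banach space. (We may take each $\cU$ to be a Borel subset of $[0,1]$, so that $\fP$ is a set.) Let $\cH$ consist of the complex functions $s(\cP,z,T)$, with $\cP\in\fP$, that are measurable in $(z,T)$ and have finite norm
\[
\|s\|=\sup_{\cP,z,u}\big(\E_u|s|^2\big)^{1/2}.
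\]
We identify functions at distance zero. A series with summable norms converges almost surely and in $L^2$ for every $(\cP,z,u)$, so $\cH$ is complete. The tree $T$ includes the individuals at its vertices, so elements of $\cH$ may use hidden information. We need the following closed subspaces.
\begin{itemize}
\item $\cB$ consists of the functions of $(\cP,z,u)$ alone, where $u$ is the root. On $\cB$ the norm is the supremum norm, and $K$ and $\Pi$ act in the variable $u$.
\item $\cG=\Pi\cB$. By (H2) it is invariant under $K$, and we write $W$ for the restriction of $K$ to $\cG$.
\item $\cS$ consists of the functions that depend on $T$ only through the shape of the friend tree and the groups of its vertices. It contains $\cG$.
\item $\cL$ is the closure of the real local statistics of finite norm. It is a real subspace.
\end{itemize}
Let $T_1,\dots,T_D$ be the subtrees of the root's friends, and define
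\[
Ms=\E_us\in\cB,\qquad As=\frac1d\sum_{j=1}^D s(\cP,z,T_j).
\]
Then $\|M\|\le1$, $\|A\|\le(\E D^2)^{1/2}/d$ and $MA=KM$. Both $\cS$ and $\cL$ are invariant under $A$, and their real elements remain in them after clipping. By (H2), the law of the friend tree labeled by groups depends on $u$ only through $g(u)$. Hence
\begin{equation}\label{eq:MS}
M\cS\subseteq\cG .
\end{equation}

\begin{lemma}[Filter]\label{lem:filter}
The operator $W$ is invertible, $\|W^{-1}\|\le1/\lambda$, and $W^{-1}$ is a norm limit of real polynomials in $W$. There is a bounded operator $R$ on $\cH$, a norm limit of real polynomials in $A$, such that
\[
Rs=R(\Pi Ms)\qquad\text{and}\qquad MRs=\Pi Ms\qquad\text{for all }s\in\cH .
\]
\end{lemma}

\begin{proof}
For $f\in\cG$ we have $(I-W)f(u)=\int(f(u)-f(u'))K(u,du')$. The integrand vanishes on the group of $u$, so (H1) gives $\|I-W\|\le1-\lambda$. The series $W^{-1}=\sum_{j\ge0}(I-W)^j$ proves the first statement. The spectrum of $W$ lies in the disc $\{|\zeta-1|\le1-\lambda\}$.

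Decompose
\[
\cH=\ker M\ \oplus\ (I-\Pi)\cB\ \oplus\ \cG
\]
using the bounded projections $I-M$, $(I-\Pi)M$ and $\Pi M$. Since $MA=KM$ and $K\Pi=\Pi K$, the operator $A$ is block upper triangular. Its diagonal blocks are $A$ on $\ker M$, $K$ on $(I-\Pi)\cB$, and $W$.

If $Ms=0$, then given $D$ the summands of $As$ are independent and centered. Therefore $\E_u|As|^2\le d^{-2}\,\E D\,\|s\|^2=\|s\|^2/d$, and the first block has norm at most $d^{-1/2}$. The second block has spectral radius at most $\beta$ by (H3). Put $r=\max(d^{-1/2},\beta)$, so that $r<\lambda$. On the invariant subspace $\ker\Pi M=\ker M\oplus(I-\Pi)\cB$, the spectrum of $A$ lies in $\{|\zeta|\le r\}$. On $\cH$ it lies in
\[
\{|\zeta|\le r\}\cup\{|\zeta-1|\le1-\lambda\}.
\]

Enlarge these two closed discs slightly, keeping them disjoint. The complement of their union is connected. By Runge's theorem there are polynomials $h_j$ that converge uniformly to $0$ on the first disc and to $1$ on the second. Replacing $h_j(\zeta)$ by the average of $h_j(\zeta)$ and $\overline{h_j(\bar\zeta)}$ makes the coefficients real. Cauchy's formula
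\[
h_j(A)=\frac1{2\pi i}\oint h_j(\zeta)(\zeta-A)^{-1}d\zeta ,
\]
taken over the two boundary circles, shows that $h_j(A)$ converges in norm to an operator $R$. The same formula gives $h_j(A)\to0$ on $\ker\Pi M$, $h_j(K)\to0$ on $(I-\Pi)\cB$, and $h_j(W)\to I$.

Since $s-\Pi Ms\in\ker\Pi M$, we get $Rs=R(\Pi Ms)$. Finally, $MRs=\lim_j h_j(K)Ms=\Pi Ms$.
\end{proof}

Call the elements of $\cO=\Pi M\cL$ \emph{observable}. As a limit of real polynomials in $A$, the operator $R$ preserves $\cL$ and $\cS$. If $f=\Pi Ms$ with $s\in\cL$, then $Rf=Rs\in\cL$. Conversely, every $f\in\cG$ satisfies $f=MRf=\Pi MRf$. Thus
\begin{equation}\label{eq:O}
\cO=\{f\in\cG:Rf\in\cL\},\qquad\text{and each }f\in\cO\text{ has }Rf\in\cL\cap\cS\text{ and }MRf=f .
\end{equation}

\begin{lemma}[Closure]\label{lem:closure}
The space $\cO$ is invariant under $W^{-1}$ and under applying a continuous function to finitely many elements. It contains every group-aware statistic.
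\end{lemma}

\begin{proof}
By \eqref{eq:O}, $\cO$ is a closed real subspace, and it contains the constants. It is invariant under $W$ because $W\Pi Ms=\Pi MAs$. By Lemma~\ref{lem:filter} it is then invariant under $W^{-1}$.

Next we show that $\cO$ is closed under products. Since $d>1$, the number $c=\Pr(D\ge2)$ is positive. Define
\[
s\otimes s'=c^{-1}\,\mathbf 1\{D\ge2\}\,s(\cP,z,T_1)\,s'(\cP,z,T_2).
\]
Given $u$ and $D$, the trees $T_1$ and $T_2$ are independent. Hence $\|s\otimes s'\|\le c^{-1/2}\|s\|\|s'\|$ and $M(s\otimes s')=(KMs)(KMs')$. This bounded bilinear map sends pairs of local statistics to local statistics, so it sends $\cL\times\cL$ into $\cL$. For $f,f'\in\cO$, take $s=RW^{-1}f$ and $s'=RW^{-1}f'$, which lie in $\cL$. Then $M(s\otimes s')=ff'\in\cG$, so $ff'\in\cO$. Elements of $\cO$ are bounded, so closure under continuous functions follows from the Weierstrass approximation theorem.

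A group average equals $\Pi Ms$ for the local statistic $s=\phi(z,x(u))$, and so lies in $\cO$. For population averages, let $u'$ be the first stranger of the root and $T'$ her neighborhood. Put $s^\sharp=s(\cP,x(u'),T')$. The linear map $s\mapsto s^\sharp$ does not increase norms and preserves locality, so it preserves $\cL$. For $f\in\cO$ we have $M((Rf)^\sharp)=\E f(\cP,x(U),U)$, which therefore lies in $\cO$. Thus $\cO$ contains the group averages and is closed under all three defining operations.
\end{proof}

Set $B=\|R\|^2$. We have $B\ge1$ because $MR1=1$. The point of the next lemma is that this one constant serves every observable function, however complicated.

\begin{lemma}[Bounded estimators]\label{lem:bounded}
For every $f\in\cO$ with $\|f\|\le1$ there is $t\in\cL$ with $Mt=f$ and $|t|\le B$.
\end{lemma}

\begin{proof}
We construct $f_i\in\cO$ with $\|f_i\|\le2^{-i}$, starting from $f_0=f$. Given $f_i$, put
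\[
L_i=2^{-i-1}B,\qquad t_i=\clip_{L_i}(Rf_i),\qquad f_{i+1}=f_i-Mt_i=M(Rf_i-t_i).
\]
By \eqref{eq:O}, both $Rf_i$ and $t_i$ lie in $\cL\cap\cS$. So $f_{i+1}\in\cG$ by \eqref{eq:MS}, and hence $f_{i+1}=\Pi M(Rf_i-t_i)\in\cO$. The inequality $|\xi-\clip_L(\xi)|\le\xi^2/(4L)$ gives
\[
\|f_{i+1}\|\le\frac{\|Rf_i\|^2}{4L_i}\le\frac{4^{-i}B}{4L_i}=2^{-i-1}.
\]
The series $t=\sum_it_i$ converges uniformly, with $|t|\le\sum_iL_i=B$ and $Mt=\sum_i(f_i-f_{i+1})=f$.
\end{proof}

Write $Q_k=Q_k^{1/B}$. We encode a tree with reported signs as a nested list, so that these laws live on a countable set. They have three properties:
\begin{itemize}
\item $Q_k(a)$ is affine in $a$;
\item $Q_0(a)$ is the law of a sign with mean $a/B$;
\item for $\sigma=\pm1$, $Q_{k+1}(\sigma)$ is the law of a list of $D\sim\nu$ independent samples from $Q_k(\lambda\sigma)$.
\end{itemize}

\begin{lemma}[Simulated broadcast]\label{lem:simulate}
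Let $k\ge0$, $\delta>0$, and $f\in\cO$ with $\|f\|\le1$. There is a list-valued local statistic whose law is within $\delta$ of $Q_k(f(\cP,z,u))$ in total variation, for all $\cP\in\fP$, $z$ and $u$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $f$ and $\delta$ at once, and suppress $\cP$ and $z$.

For $k=0$, take $t$ from Lemma~\ref{lem:bounded} and a real local statistic $t'$ with $\|t'-t\|\le\delta$. Since $|t|\le B$, also $\|\clip_B(t')-t\|\le\delta$. Using fresh random bits, output a sign with conditional mean $\clip_B(t')/B$. Its mean is within $\delta$ of $f(u)/B$, as required.

Assume the claim for $k$. Fix an integer $N\ge2/\delta$ and define
\[
f_i=\clip_1\big(N(f+1)-(2i-1)\big),\qquad i=1,\dots,N .
\]
The number $f_i(u)+1$ is the length of $[0,N(f(u)+1)]\cap[2i-2,2i]$. Therefore $\frac1N\sum_if_i=f$, and for each $u$ at most one index $i$ has $f_i(u)\notin\{-1,1\}$. By Lemmas~\ref{lem:filter} and~\ref{lem:closure}, the functions $f_i'=\lambda W^{-1}f_i$ lie in $\cO$ and have norm at most $1$.

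The statistic for $k+1$ is as follows. The root draws one index $i$ uniformly. In the subtree of each friend, it runs the depth-$k$ statistic for $f_i'$ with tolerance $\delta/(2d)$ and the same $z$. It outputs the list of results. This is a local statistic because $N$ is finite.

Given $u$, $i$ and $D$, the results are independent. Since $Q_k$ is affine, each has a law within $\delta/(2d)$ of
\[
\int Q_k(f_i'(u'))\,K(u,du')=Q_k(Wf_i'(u))=Q_k(\lambda f_i(u)).
\]
If $f_i(u)=\pm1$, the law of the list given $i$ is thus within $\E D\cdot\delta/(2d)=\delta/2$ of $Q_{k+1}(f_i(u))$. The exceptional index has probability at most $1/N\le\delta/2$. Averaging over $i$, the law of the list is within $\delta$ of $\frac1N\sum_iQ_{k+1}(f_i(u))=Q_{k+1}(f(u))$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a)]
If $d\lambda^2\le1$, then $\rho=0$ by (F1) and a fair coin suffices. Otherwise, use (F2) to choose $k$ with $|\rho_k(1/B)-\rho|\le\varepsilon$. This is possible because $B$ does not depend on $k$.

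Consider the test that accepts a sample if it is more likely under $Q_k(1)$ than under $Q_k(-1)$, with ties broken by a fair coin. Flipping all reported signs exchanges these two laws. So the test accepts with probability $(1\pm\rho_k(1/B))/2$ under $Q_k(\pm1)$, and hence with probability $(1+\rho_k(1/B)\,a)/2$ under $Q_k(a)$.

By Lemma~\ref{lem:closure}, $f=2\psi-1$ lies in $\cO$. Apply the test to the output of Lemma~\ref{lem:simulate} with $\delta=\varepsilon/2$ and $z=x(u)$. The acceptance probability is within $\varepsilon/2+\varepsilon/2$ of
\[
\frac{1+\rho\,(2\psi(u)-1)}2=\rho\,\psi(u)+\frac{1-\rho}2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Choose $k\ge1$ with $\rho_k(1)\le\rho+\delta/2$, and then $\tau\in(0,1)$ with $\tau\sum_{j<k}d^j\le\delta/2$. An individual is a pair $(g,x)$, where the group $g$ is a uniform sign and the record $x\in\{0,1\}$ has conditional mean $(1+\tau g)/2$. Let $K$ have density $1+\lambda gg'$. Then (H1) holds and $K=K\Pi=\Pi K$, so the population lies in $\fP$. Let $\psi$ be a continuous $[0,1]$-valued function of the group mean of $x$ that equals $1$ at $(1-\tau)/2$ and $0$ at $(1+\tau)/2$.

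Let $Z$ consist of the shape of the friend tree down to depth $k$, the groups at depth $k$, and the records at depths less than $k$. Given $Z$, everything else that a rule can see is independent of the group of the root. So the two acceptance rates differ by at most the total variation distance between the laws of $Z$ under the two root groups.

Under either law, each record can be coupled to an independent fair bit so that they differ with probability $\tau/2$. The expected number of records in $Z$ is $\sum_{j<k}d^j$. With the records replaced by these bits, the distance between the two laws is $\rho_k(1)$. The original distance is therefore at most
\begin{equation}\label{eq:lower}
\rho_k(1)+\tau\sum_{j<k}d^j\le\rho+\delta .
\end{equation}
A rule satisfying \eqref{eq:fidelity} has rates that differ by at least $\kappa-2\varepsilon$. Hence every attainable fidelity is at most $\rho$.
\end{proof}

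\subsection{Proposition~\ref{prop:finite}}

\begin{proof}
(a) We use the usual branching process coupling \cite{bjr}. Run the rule at nodes $1$ and $2$, revealing individuals and edges only as they are reached. Suppose at most $m$ nodes have been reached. The other nodes are conditioned only on having no edge to certain reached nodes. Since $w$ is bounded, they are independent with density $1+O(m/n)$ relative to $\pi$.

It follows that the new neighbors of a node $u$ are within $O(m/n)$, in total variation, of a Poisson process with intensity $d\,K(u,\cdot)$. A new stranger is within $O(m/n)$ of a draw from $\pi$, and each step reaches an old node with probability $O(m/n)$. The explorations in the tree model are almost surely finite. Letting $n\to\infty$ and then $m\to\infty$, the pairs $(U_1,Y_1)$ and $(U_2,Y_2)$ converge jointly in total variation to two independent copies of the pair in the tree model. By exchangeability, the average in (a) has mean tending to $\int_Sy\,d\pi$ and variance tending to zero.

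(b) Take the population and the depth $k$ from Appendix~\ref{app:main}, and fix a node $i$. Write $g_v$ for the group of node $v$. For any algorithm, the probabilities of accepting $i$ given $g_i=1$ and given $g_i=-1$ differ by at most $\E\,|\E[g_i\mid\text{data}]|$. This bound can only grow if we also reveal the groups of all nodes outside the set $V$ of nodes at distance less than $k$ from $i$. The posterior of $(g_v)_{v\in V}$ is then proportional to
\[
\prod_{v\in V}\Pr(x_v\mid g_v)\ \prod_{\text{edges }vv'}(1+\lambda g_vg_{v'})\ \prod_{\text{non-edges }vv'}\Big(1-\frac{d(1+\lambda g_vg_{v'})}n\Big),
\]
where the last two products run over pairs that meet $V$.

With probability $1-o(1)$, the ball of radius $k$ is a tree with at most $n^{1/4}$ nodes and $|\sum_{v\notin V}g_v|\le n^{2/3}$. On this event, the logarithm of the last product varies by $O(n^{1/4}n^{2/3}/n)=o(1)$ as $(g_v)_{v\in V}$ varies. The first two products give the posterior given $Z$ in the tree model. By the coupling in (a), the labeled ball converges in total variation to that model. Hence the bound tends to $\E\,|\E[g_{\mathrm{root}}\mid Z]|$, which is the total variation distance bounded in \eqref{eq:lower}. By symmetry the bound is the same for every $i$.
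\end{proof}

\subsection{Proposition~\ref{prop:need}}

\begin{proof}
\textbf{Without (H2).} Let the group $g$ be a uniform sign, and let $x\in\{0,1\}$ have conditional mean $(3+g)/6$. Each individual also has a hidden trait $t$, independent of $x$ given $g$. It is uniform on $J_+=[\frac{1+\lambda}2,1]$ in group $+$ and on $J_-=[0,\frac{1-\lambda}2]$ in group $-$. Her friend is a random member of group $+$ with probability $t$, and of group $-$ otherwise. Then (H1) holds, and (H3) holds because $K=K\Pi$. Some group-aware rule accepts group $+$ and rejects group $-$, since the group means differ.

Condition on the number of friends of the root and on how many lie in group $+$. This shows that any group-free rule accepts an individual with record $1$ and trait $t$ with probability
\[
F(t)=\sum_{m\ge0}\nu(m)\sum_{j=0}^m a_{m,j}\binom mj t^j(1-t)^{m-j},\qquad a_{m,j}\in[0,1].
\]
These functions are entire and obey the common bound $|F(t)|\le\E(|t|+|1-t|)^D<\infty$. If fidelity $\kappa$ were attainable, then letting $\varepsilon\to0$ and applying Montel's theorem would give an entire function equal to $(1+\kappa)/2$ on $J_+$ and to $(1-\kappa)/2$ on $J_-$. An entire function that is constant on an interval is constant, so $\kappa=0$.

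\textbf{With $\beta=\lambda$.} Let $\pi$ be uniform on $\{0,1\}^2$, let $K$ flip each coordinate independently with probability $(1-\lambda)/2$, and let the record be the first coordinate. With either coordinate as the group, (H1) and (H2) hold, and (H3) holds with $C=1$ and $\beta=\lambda$. Let $\mu$ be the group mean of the record. The rule $\psi=(2\mu-1)^2$ equals $1$ in the first population and $0$ in the second. A group-free rule behaves identically in the two, so $\kappa\le2\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{Proposition~\ref{prop:general}}

\begin{proof}
The populations of Theorem~\ref{thm:main}b with $\lambda=\gamma$ belong to the class. If $d\gamma^2\le1$, they rule out positive fidelity, and the last claim is trivial by (F1).

Suppose $d\gamma^2>1$, and build the spaces of Appendix A.1 over the new class. In each population $W$ is self-adjoint in $L^2(\pi)$, with eigenvalues in $\Sigma=[-1,-\gamma]\cup[\gamma,1]$. A function of the group satisfies $\|f\|_{L^2(\pi)}\le\|f\|_\infty\le\pi_0^{-1/2}\|f\|_{L^2(\pi)}$. Consequently, on $\cG$,
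\[
\|(\zeta-W)^{-1}\|\le\frac{\pi_0^{-1/2}}{\operatorname{dist}(\zeta,\Sigma)}\qquad(\zeta\notin\Sigma).
\]
Thus the spectrum of $W$ on $\cG$ lies in $\Sigma$, and $\|W^{-1}\|\le1/(\gamma\sqrt{\pi_0})$.

Repeat the proof of Lemma~\ref{lem:filter} with three disjoint closed discs. One is centered at $0$ and has radius slightly above $r=\max(d^{-1/2},\beta)<\gamma$. The others are centered at $\pm1$ and have radius slightly above $1-\gamma$. Runge's theorem, applied to the function that is $0$ on the central disc and $1$ on the others, yields $R$. Applied to $1/\zeta$ on the two outer discs, it shows that $W^{-1}$ is a norm limit of real polynomials in $W$.

So the conclusions of Lemma~\ref{lem:filter} hold with $\lambda=\gamma\sqrt{\pi_0}$. The proofs of Lemmas~\ref{lem:closure}--\ref{lem:simulate} use (H1) and $d\lambda^2>1$ only through these conclusions and through $d>1$. The test in the proof of Theorem~\ref{thm:main}a now gives fidelity $\rho_0(1/B)=1/B>0$ when $k=0$, and fidelity $\rho(\nu,\gamma\sqrt{\pi_0})$ as $k\to\infty$.
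\end{proof}

\subsection{Corollaries~\ref{cor:transfer} and~\ref{cor:select}}

\begin{proof}
Corollary~\ref{cor:transfer} follows by integrating \eqref{eq:fidelity} with $\kappa=\rho$.

For Corollary~\ref{cor:select}, let $\xi(u)$ be the fraction of the group of $u$ with score at most $x(u)$. This is a group average, and it is uniform on $[0,1]$ within each group because there are no atoms. The rule $\psi^*=\mathbf 1\{\xi>1-\alpha\}$ selects the highest scores of each group, so it attains $\mathrm{OPT}$.

Fix $0<\delta<\min(\alpha,\varepsilon/2)$. Let $\psi$ be the function of $\xi$ that rises linearly from $0$ at $1-\alpha-\delta$ to $1$ at $1-\alpha+\delta$ and is constant on either side. It is a group-aware rule with rate exactly $\alpha$ in every group, and $\E|\psi-\psi^*|\le\delta$. Apply Theorem~\ref{thm:main}a to $\psi$ with tolerance $\delta$, and keep each acceptance independently with probability
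\[
c=\frac{2\alpha}{2\alpha\rho+1-\rho}.
\]
Here $c\le1$ because $\alpha\le1/2$. With $\kappa=c\rho$ we have $c(1-\rho)/2=(1-\kappa)\alpha$. The final acceptance probability is therefore within $\delta$ of $\alpha+\kappa(\psi-\alpha)$. Every group rate is within $\delta$ of $\alpha$, and the gain is at least $\kappa\,\mathrm{OPT}-2\delta$.
\end{proof}

\subsection{Inequality~\eqref{eq:rho}}\label{app:bound}

\begin{proof}
Consider the broadcast with a uniform root sign $\sigma$ and $\eta=1$. Let $X_k$ be the sum of the signs at depth $k$, divided by $(d\lambda)^k$. Then $\E[\sigma X_k]=1$ and
\[
\E X_{k+1}^2=\frac{d\,\E X_k^2+\lambda^2\,\E[D(D-1)]}{d^2\lambda^2}\le\frac{\E X_k^2}{\theta}+1 ,
\]
so $\E X_k^2\le\theta/(\theta-1)$ for all $k$. Let $\mu_k$ be the posterior mean of $\sigma$. By the Cauchy--Schwarz inequality,
\[
\rho_k(1)=\E|\mu_k|\ge\E\mu_k^2\ge\frac{(\E[\mu_kX_k])^2}{\E X_k^2}\ge1-\frac1\theta .
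\]
Now let each child of the root make the optimal symmetric guess of its own sign from its descendants $k$ levels below. Given $\sigma$ and $D$, the guesses are independent with mean $a\sigma$, where $a=\lambda\rho_k(1)$. One minus a total variation distance is at most the Bhattacharyya coefficient. Hence, for both choices of $\nu$,
\[
1-\rho_{k+1}(1)\le\E\,(1-a^2)^{D/2}\le e^{-da^2/2}\le\exp\Big(-\frac{(\theta-1)^2}{2\theta}\Big).
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\end{document}
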